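# Credible Supplier Equilibria in Trilevel Demand-Side Management: Existence without Aggregators, $\Sigma_2^p$-Hardness with One

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the trilevel demand-side management model of Aussel, Brotcorne, Lepaul and von Niederhäusern, suppliers post time-of-use prices. Consumers then shift their loads, either directly (local agents) or in response to an aggregator's rewards (end users). That work treats the best response of one supplier. We study the game among all suppliers, in its optimistic form without resale. We look for pure equilibria that are *credible*, meaning that no price is posted below marginal cost.

Without aggregators, a credible equilibrium exists for all smooth, convex, nondecreasing production costs. Computing one takes polynomial time for linear costs, and is PPAD-hard for piecewise quadratic costs and many suppliers. With an aggregator, a credible equilibrium may fail to exist. Deciding whether it does is $\Sigma_2^p$-hard already for two suppliers with linear costs, one aggregator and one end user. In the same setting, the best response problem is NP-hard. In the hardness results, the number of time slots is part of the input and the data are written in binary.

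*Keywords:* OR in energy, Demand-side management, Trilevel programming, Multi-leader-follower games, Computational complexity

## 1. Introduction

Demand-side management uses prices to move electricity consumption towards the hours in which it is cheap to serve. In a liberalized market, these prices are set by competing suppliers, and they often reach households through an aggregator. One would like to know whether such a market has stable prices, and whether they can be computed.

Aussel et al. (2020) model this market as a trilevel multi-leader-multi-follower game. Because of its difficulty, they freeze all suppliers but one and compute local solutions of the remaining best response problem. Existence and computation of equilibria among the suppliers are left aside.

Without aggregators, the game resembles toll competition on parallel links with affine latencies, for which existence results go back to Acemoglu & Ozdaglar (2007). Harks et al. (2019) treat firms that own one link each under a uniform price cap, and compute the equilibrium under a full support assumption. Multiproduct price competition is studied by Federgruen & Hu (2015) for linear demand, and by Nocke & Schutz (2018) through a one-dimensional aggregate, a device that we also use. Varian (1980) shows that captive demand can destroy pure equilibria. Cumbul & Virág (2018) show that the threat of entry can create a continuum of them.

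On the side of complexity, Carvalho et al. (2024) prove that equilibrium existence is $\Sigma_2^p$-hard for general games among Stackelberg leaders. Their leaders have private followers, and specially designed constraints force variables to be binary. We borrow their source problem, and the plan of letting one player name an integer that the other tries to write as a subset sum. Aussel et al. (2026) prove $\Sigma_2^p$-completeness for pessimistic linear single-leader-multi-follower problems. The hardness results that we know for price competition need growing numbers of sellers and buyer types (Caragiannis et al., 2017; Hajiaghayi & Shin, 2026). The hardness result of Jacquet et al. (2021) for a single electricity retailer likewise uses many customer segments.

In this paper, we return to the game among the suppliers. We use the exchange-free ("revisited optimistic") formulation and require that no supplier post a price below its marginal cost. Our results on these credible equilibria are as follows.

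| Clients | Costs | Existence | Complexity |
|---|---|---|---|
| Local agents | linear | always | computable in polynomial time |
| Local agents | smooth, convex, nondecreasing | always | PPAD-hard to compute (many suppliers) |
| One aggregator with one end user | linear, two suppliers | can fail | $\Sigma_2^p$-hard to decide |

The last line is the main result. It concerns four actors, no integer variables, and followers whose consumption is uniquely determined. Only the number of time slots and the length of the numbers grow. Unless the polynomial hierarchy collapses, equilibrium existence therefore cannot be translated in polynomial time into feasibility of a mixed-integer linear program or of a linear complementarity system. Yet if the same end user buys directly from the same suppliers, an equilibrium exists and is found in polynomial time.

Section 2 defines the game. Section 3 treats markets without aggregators. Section 4 shows that an aggregator creates captive demand, that captive demand simulates indivisible decisions, and that these encode two quantifiers.

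## 2. Problem formulation

Let $H$ be the finite set of time slots and $\mathcal S$ the set of suppliers, with $|\mathcal S|\ge2$. The suppliers' *clients* are the local agents and the aggregators. We write $a^+=\max\{a,0\}$.

Each consumer (local agent or end user) has a baseline $d^0\in\mathbb R_+^H$ of total $W>0$. A *schedule* is a vector $d\ge0$ of total $W$. It causes the inconvenience $V(d)=\sum_h v_h(d_h-d_h^0)^2$, where $v_h>0$. We describe a consumer by
$$w_h=1/(2v_h),\qquad b_h=d_h^0/w_h,$$
and call slot $h$ *active* if $d_h>0$.

### 2.1. Local agents

At prices $\pi$, a local agent minimizes $\pi\cdot d+V(d)$ over schedules. The solution is
$$d_h(\pi)=w_h(b_h+\theta-\pi_h)^+,\tag{1}$$
where $\theta=\theta(\pi)$ is the unique number that makes the total equal to $W$. As $\theta$ is nondecreasing in $\pi$, raising some prices never lowers the demand in the other slots.

### 2.2. Aggregators and end users

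An aggregator pays each of its end users rewards $r\in\mathbb R^H_+$ per unit consumed. The end user maximizes $r\cdot d-V(d)$, and the aggregator minimizes $(\pi+r)\cdot d$, separately for each end user.

The rewards $r$ induce $d$ exactly when, for some $\lambda$, we have $r_h\le d_h/w_h-b_h+\lambda$ for all $h$, with equality in active slots. This gives the reformulation of Aussel et al. (2020, Proposition 1):
$$\min_{d,\lambda}\ \sum_h\Big(\pi_h+\frac{d_h}{w_h}-b_h\Big)d_h+W\lambda\quad\text{s.t. } d\text{ is a schedule},\quad d_h\ge w_h(b_h-\lambda)\ \ \forall h.\tag{2}$$
This convex problem has a unique solution. Its KKT conditions provide $\theta$ and $\zeta$ such that, with $g_h=w_h(b_h+\theta-\pi_h)/2$,
$$d_h=\max\{0,\ w_h(b_h-\lambda),\ g_h\},\qquad \sum_h\zeta_h=W,\qquad 0\le\zeta_h\le2(d_h-g_h).\tag{3}$$
Moreover, $\zeta_h=2(d_h-g_h)$ if $d_h>0$, and $\zeta_h=0$ if $d_h>w_h(b_h-\lambda)$.

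### 2.3. Electricity suppliers

Supplier $s$ posts a price $p_{sxh}\ge0$ for each client $x$ and slot $h$. Client $x$ responds to $\pi_{xh}=\min_sp_{sxh}$. A *dispatch* divides each demand among the suppliers that post the lowest price.

Supplier $s$ earns its revenue minus $c_s(E_s)$, where $E_s\in\mathbb R_+^H$ is its vector of total sales. The cost $c_s$ is convex, nondecreasing and continuously differentiable. We write $k_{sh}=\partial_hc_s(E_s)$ for the marginal costs.

**Definition.** Prices and a dispatch form an *equilibrium* if no supplier can increase its profit by choosing new prices of its own and any dispatch compatible with the resulting profile. The equilibrium is *credible* if $p_{sxh}\ge k_{sh}$ for all $s,x,h$.

**Lemma 1.** *In an equilibrium, a supplier with $k_{sh}<\pi_{xh}$ serves the whole demand of $x$ in slot $h$. If this demand is positive, there is thus at most one such supplier.*

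*Proof.* Otherwise the supplier matches the price, which changes no demand, and profitably sells a little more. □

Credibility is the usual refinement in Bertrand games (see Kartik, 2011). The following observation, in the spirit of Dastidar (1995), explains its role. For a local agent $j$, let $G_j$ be its inconvenience. For an end user $j$, let $G_j$ be the objective of (2) at $\pi=0$, minimized over feasible $\lambda$. Minimize the convex function $\sum_sc_s(E_s)+\sum_jG_j(d_j)$ over sales and schedules with $\sum_sE_s=\sum_jd_j$. At a solution, put $\pi_h=\min_sk_{sh}$.

**Proposition 1.** *There is an equilibrium in which all suppliers post $\pi$. If in every slot two suppliers attain the minimum $\pi_h$, there is a credible equilibrium in which each $s$ posts $k_s$.*

*Proof.* The multiplier of a balance constraint equals $\pi_h$ in slots with demand, and can be raised to $\pi_h$ in the others. Hence $d_j$ is the response to $\pi$, and $E_s$ maximizes $\pi\cdot E-c_s(E)$. In both profiles, a deviating supplier cannot sell above $\pi$. □

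The first equilibrium may rest on offers that would lose money if accepted. The real question therefore concerns credible equilibria when some supplier has a cost advantage in some slot.

## 3. Markets without aggregators

### 3.1. Existence

**Theorem 1.** *If all clients are local agents, a credible equilibrium exists.*

The proof rests on a change of variables that makes best responses concave. Fix a local agent and two vectors $\underline p\le\bar p$, and put $F(\pi)=(\pi-\underline p)\cdot d(\pi)$.

**Lemma 2.** *The maximizers of $F$ on the box $[\underline p,\bar p]$ form a convex set. They are the points of the box for which $(d(\pi),\theta(\pi))$ solves*
$$\max_{d,\theta}\ W\theta+\sum_h\Big(b_h-\underline p_h-\frac{d_h}{w_h}\Big)d_h\quad\text{s.t. } d\text{ is a schedule},\quad b_h+\theta-\frac{d_h}{w_h}\le\bar p_h\ \ \forall h.\tag{4}$$
*Moreover, every $\pi\le\bar p$ satisfies $\sum_h(\pi_h-\underline p_h)^+d_h(\pi)\le\max_{[\underline p,\bar p]}F$.*

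*Proof of Lemma 2.* Replacing $\pi$ by $\max\{\pi,\underline p\}$ does not lower the demand in slots with $\pi_h\ge\underline p_h$. This proves the last assertion. It also shows that $F$ has the same maximum on the box as on $\{\pi\le\bar p\}$.

By (1), each $\pi\le\bar p$ gives a feasible point of (4) with value $F(\pi)$. Conversely, each feasible $(d,\theta)$ is induced by $\pi_h=b_h+\theta-d_h/w_h$. This proves the second assertion.

Finally, (4) has a unique solution, since it is strictly concave in $d$ and $W>0$. The prices inducing this solution are given by equalities in active slots and lower bounds in the others, so they form a convex set. □

*Proof of Theorem 1.* Let $\overline W$ be the total demand. Consider variables $E_{sh}\in[0,\overline W]$ and $\tau_{sxh}\in[0,1]$. They determine continuously the marginal costs and the quantities
$$\underline k_h=\min_sk_{sh},\qquad m_{sh}=\Big(\min_{s'\ne s}k_{s'h}-k_{sh}\Big)^+,\qquad \pi_{xh}=\underline k_h+\sum_s\tau_{sxh}m_{sh}.$$
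In each slot, at most one $m_{sh}$ is positive. To a pair $(s,x)$ we attach the box with $\underline p_h=\pi_{xh}-\tau_{sxh}m_{sh}$ and $\bar p_h=\underline p_h+m_{sh}$.

Map $(E,\tau)$ to the set of all $(E',\tau')$ such that:

- for each $(s,x)$, the prices $\underline p_h+\tau'_{sxh}m_{sh}$ maximize $F$ on the box of $(s,x)$;
- for each $h$, $E'$ divides $\sum_xd_{xh}(\pi_x)$ among the suppliers with $k_{sh}=\underline k_h$.

This correspondence has a closed graph and nonempty values, which are convex by Lemma 2. Kakutani's theorem gives a fixed point. There, let $s$ post $p_{sxh}=\max\{\pi_{xh},k_{sh}\}$, and divide each demand in proportion to the $E_{sh}$. These prices satisfy the credibility condition.

Fix $(s,x)$. If $m_{sh}>0$, then $\underline p_h=k_{sh}$, the lowest rival price is $\bar p_h$, and $s$ serves the slot alone. If $m_{sh}=0$, the lowest rival price is $\pi_{xh}=\underline p_h=\bar p_h\le k_{sh}$, and $s$ earns no margin in the slot.

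Thus, with its costs linearized at $E_s$, supplier $s$ earns $F(\pi_x)=\max F$ from $x$. Any deviation leads to prices $\pi'\le\bar p$ and earns at most $\sum_h(\pi_h'-\underline p_h)^+d_{xh}(\pi')\le\max F$. Since $c_s$ lies above its linearization, no deviation is profitable. □

### 3.2. Linear costs

**Theorem 2.** *If all clients are local agents, the costs are linear and the data are rational, an exact credible equilibrium can be computed in polynomial time.*

*Proof.* The marginal costs are now constant. By the previous proof, it suffices to find, for each agent separately, prices at which every supplier solves its problem (4).

Assign each slot to a cheapest supplier. Let $H_s$ be the slots of $s$, and put $m_h=m_{sh}$ for $h\in H_s$. Given $\theta$ and numbers $\nu_s\ge0$, define for $h\in H_s$
$$t_h=b_h+\theta-\underline k_h,\qquad y_h=\max\Big\{0,\frac{t_h-\nu_s}2,\,t_h-m_h\Big\},\qquad \mu_h=(t_h-y_h)^+\in[0,m_h].$$
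If $\sum_hw_hy_h=W$, the prices $\underline k+\mu$ induce $d_h=w_hy_h$.

For supplier $s$, take $\nu_s-\theta$ as the multiplier of the total demand constraint. The KKT conditions of (4) then ask for multipliers $\xi_h\ge0$ of the price caps, zero on slack caps, such that $\sum_h\xi_h=W$ and
$$\xi_h\le w_h\big(\nu_s+2y_h-b_h-\theta+\underline p_h\big),\quad\text{with equality if }y_h>0.$$
All conditions except the sum are met by
$$\xi_h=\begin{cases}w_h(\nu_s+y_h)&h\notin H_s,\ t_h>0,\\ w_h(\nu_s+t_h-2m_h)^+&h\in H_s,\ t_h>m_h,\\0&\text{otherwise.}\end{cases}$$
Call $\theta$ a *breakpoint* if some $t_h$ equals $0$ or $m_h$. Away from breakpoints, $\sum_h(\xi_h-w_hy_h)=\Phi_s(\theta,\nu_s)$, where
$$\Phi_s(\theta,\nu)=\nu\sum_{\substack{h\notin H_s\\t_h>0}}w_h+\sum_{\substack{h\in H_s\\t_h>m_h}}w_h\max\Big\{\frac{\nu-t_h}2,\nu-m_h\Big\}+\sum_{\substack{h\in H_s\\t_h<m_h}}w_h\min\Big\{0,\frac{\nu-t_h}2\Big\}.$$
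We need all $\Phi_s$ to vanish and $\sum_hw_hy_h=W$.

The function $\Phi_s$ is nondecreasing in $\nu$, nonpositive at $\nu=0$ and nonnegative for large $\nu$. Let $\nu_s(\theta)$ be its least nonnegative zero. Between consecutive breakpoints, $\Phi_s$ is continuous, nonincreasing in $\theta$ and nondecreasing in the direction $(1,1)$. So both $\nu_s(\theta)$ and $\theta-\nu_s(\theta)$ are nondecreasing there.

Consequently the graph of $\nu_s$ is continuous there, meets each of the lines $\nu=0$, $\nu=t_h$ and $\nu=2m_h-t_h$ in an interval, and is affine in between. Its vertices are crossing points of these lines or endpoints of zero intervals of $\Phi_s$ along them. They can therefore be computed in polynomial time.

At a breakpoint, join the left and right limits of $(\nu_s)_s$ by a segment. Along it, the left and right limits of $\xi$ both satisfy all conditions except the sum. By monotonicity in $\nu$, the two corresponding values of $\Phi_s$ have weakly opposite signs. A convex combination of the two multiplier vectors therefore gives $\sum_h(\xi_h-w_hy_h)=0$.

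We obtain a continuous polygonal path of polynomial size. Along it, $\sum_hw_hy_h$ is piecewise linear and goes from $0$ to $+\infty$. We stop at a point where it equals $W$. □

### 3.3. Convex costs

**Theorem 3.** *If all clients are local agents and the costs are convex and piecewise quadratic, computing a credible equilibrium is PPAD-hard. Here the numbers of suppliers, agents and slots are part of the input.*

*Proof.* We use the threshold games of Papadimitriou & Peng (2021). By Deligkas et al. (2022), the following is PPAD-hard. Given a loopless digraph, find values $z_j\in[0,1]$ on the nodes such that $z_j\le0.1$ whenever $\sum_{g\to j}z_g>0.6$, and $z_j\ge0.9$ whenever this sum is below $0.4$.

For each node $j$, of in-degree $n_j$, create a slot and a supplier. When supplier $j$ sells $E$ in slot $j$, its marginal cost there is $100+z_j$, where $z_j$ is the projection of $3+5(E-40n_j)$ on $[0,1]$. Add a slot $f$ and two suppliers with cost $0$ in $f$. All other marginal costs are $1000$. For each arc $g\to j$, create an agent with $w\equiv1$, $b_j=120$, $b_g=10$ and $b_h=0$ elsewhere.

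Fix a credible equilibrium and this agent. If $\pi_f\le1$, then $f$ is active, since otherwise $\theta\le1$ and the total demand is at most $21$. If $f$ were inactive, its two suppliers would earn nothing from the agent by Lemma 1, and could gain by posting $1$. So $f$ is active, $\pi_f=0$ and $\theta=d_f\le130$. In particular, an active slot $h\ne f$ is served by supplier $h$ alone.

A slot $h\neq f$ is active if and only if $b_h+\theta>100+z_h$. Necessity follows from credibility. For sufficiency, supplier $h$ could otherwise post a price just below $b_h+\theta$ and profitably sell a little. Thus $j$ is active, with markup $\mu=20+\theta-d_j-z_j$.

- Suppose $\theta<90+z_g$. Then all slots but $f$ and $j$ are strictly priced out, $d_j>39$ and $\mu<72$. Raising $\pi_j$ gains at rate $d_j-\mu/2>0$.
- Suppose $\theta>90+z_g$. Then at least three slots are active, $d_j<40$ and $\mu>69$. Lowering $\pi_j$ gains at rate at least $2\mu/3-d_j>0$.

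Hence $\theta=90+z_g$, only $f$ and $j$ are active, and $d_j=40-z_g$. Summing over the agents shows that $z_j$ is the projection of $3-5\sum_{g\to j}z_g$ on $[0,1]$. This solves the threshold game. □

## 4. Markets with an aggregator

Theorem 1 fails as soon as an aggregator is present.

**Example.** Take two slots and one end user with $d^0=(1,1)$ and $v\equiv1/4$. Suppliers $A$ and $B$ have unit costs $(0,7)$ and $(7,0)$. Suppose there is a credible equilibrium, and assume by symmetry that $\Delta=\pi_2-\pi_1\ge0$. Problem (2) gives $d_1=1+\min\{1,(\Delta-1)^+/2\}$.

If $\Delta\ge3$, then $B$ earns nothing and gains by posting $\pi_1+1$ in slot 2. So both slots are active and both prices are at most $7$. If $1<\Delta<3$, local optimality gives $\pi_1\ge2d_1>2>2d_2\ge\pi_2$, which is absurd. If $\Delta\le1$ and $\pi_1<7$, then $A$ can raise its price without losing demand. Finally, at $\pi=(7,7)$, supplier $A$ earns $8>7$ by posting $4$.

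**Theorem 4.** *Consider markets with two suppliers with linear costs, one aggregator, one end user and no local agent. The number of slots is arbitrary, and the data are rational and written in binary.*

1. *Deciding whether a credible equilibrium exists is $\Sigma_2^p$-hard.*
2. *Computing one supplier's best response to fixed prices of the other is NP-hard.*

With a single client there is no resale, so the theorem does not depend on how energy exchanges are modelled. The proof passes through two auxiliary games.

### 4.1. From the trilevel game to a game with floors

A *floor game* has a set of slots $J=J_A\sqcup J_B$. Its data are $\ell_i>0$, $\omega_i>0$, $m_i\ge0$ and $a_i$ for $i\in J$, together with $\omega_f>0$ and $W_0$. For $\mu\in\mathbb R_+^J$, define $t(\mu)$ and $D_i(\mu)$ by
$$D_i=\max\{\ell_i,\ \omega_i(t+a_i-\mu_i)\},\qquad\omega_ft+\sum_{i\in J}D_i=W_0.\tag{5}$$
The function $t$ is continuous and nondecreasing. Player $s\in\{A,B\}$ chooses $\mu_i\in[0,m_i]$ for $i\in J_s$, and earns $\sum_{i\in J_s}\mu_iD_i(\mu)$.

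**Proposition 2.** *From a floor game, one can construct in polynomial time a market as in Theorem 4 that has a credible equilibrium if and only if the floor game has a pure Nash equilibrium. If $J_A=\emptyset$ and $A$ posts its costs, the optimal profit of $B$ is its maximal payoff in the floor game.*

*Proof.* Put
$$C=\sum_{i\in J}m_i\max\{\ell_i,\omega_i(W_0/\omega_f+a_i)\},\qquad\Gamma=(C+1)/\min_i\ell_i.$$
The total demand $W$ will be large. Each lower bound on $W$ used below is explicit in $\Gamma$ and the data of the floor game, and has polynomial size.

The slots of the market are $J\cup\{f,0\}$. The end user has $w_h=2\omega_h$ for $h\ne0$, and
$$b_i=1+\ell_i/w_i\ \ (i\in J),\qquad b_f=0,\qquad b_0=1,\qquad w_0=W-\sum_{i\in J}w_ib_i>0.$$
Set $m_f=m_0=0$ and
$$a_f=\frac{W-W_0}{\omega_f}>0,\qquad a_0=-\frac W{\omega_f}-\frac{W+\sum_{i\in J}w_im_i}{w_0}.$$
In slot $h$, the owner has unit cost $k_h=K+b_h-a_h$ and the other supplier has unit cost $k_h+m_h$. The constant $K$ makes all costs nonnegative.

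Write the lowest prices as $\pi_h=k_h+\mu_h$, and put $t=\theta-K$ in (3). Then $g_h=w_h(t+a_h-\mu_h)/2$, and
$$d_i=\max\{0,\ \ell_i+w_i(1-\lambda),\ \omega_i(t+a_i-\mu_i)\}\ \ (i\in J),\qquad d_0\ge w_0(1-\lambda).$$

**Claim 1.** *If $\mu_f\le a_f$ and $d_0>0$, then $w_0\mu_0<-\sum_{i\in J}w_im_i$. In particular, $\mu_f\le a_f$ and $\mu_0\ge0$ imply $d_0=0$ and $\lambda\ge1$.*

We have $\omega_ft\le g_f\le W$ and $W\ge\zeta_0=2(d_0-g_0)>w_0(\mu_0-t-a_0)$. The claim follows from the value of $a_0$.

**Claim 2.** *Suppose $\mu_f\le0$ and $\mu_i\le m_i+\Gamma$ on $J$, and let $\mu^+=(\mu_i^+)_{i\in J}$. Then $d_i\le D_i(\mu^+)+w_i(1-\lambda)^+$ for every $i\in J$ with $\mu_i\ge0$. If all markups are nonnegative, then $d_i=D_i(\mu^+)$ on $J$.*

For the inequality, it suffices to show $t\le t(\mu^+)$. If $\lambda\le1$, then $d_i\ge\max\{\ell_i,\omega_i(t+a_i-\mu_i^+)\}$ and $d_f\ge\omega_ft+W-W_0$. These demands total at most $W$, so $t\le t(\mu^+)$ by (5).

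If $\lambda>1$, then $\zeta_0=\zeta_f=0$, and $\zeta_i>0$ requires $d_i\le\ell_i$. Hence
$$W=\sum_{i\in J}\zeta_i\le2\sum_{i\in J}\big(\ell_i-\omega_i(t+a_i-m_i-\Gamma)\big)^+.$$
For large $W$, this forces $t<t(0)\le t(\mu^+)$.

If all markups are nonnegative, Claim 1 gives $d_0=0$ and $\lambda\ge1$. Then $d_i\le D_i(\mu^+)$. Also $d_f\le\omega_ft(\mu^+)+W-W_0$, because this bound is positive for large $W$. The bounds sum to $W$, so all are attained. This proves the claim.

*From the floor game to the market.* Let $\mu$ be a Nash equilibrium. In slot $i\in J$, let the owner post $k_i+\mu_i$ and serve the demand. Let all other offers be at cost. By Claim 2, the profits are the payoffs of the floor game.

Suppose $s$ deviates, leading to lowest markups $\mu'$. Then $\mu_f',\mu_0'\le0$, we have $\mu_i'\le m_i$ on $J_s$, and $\mu_i'\le\mu_i$ on the rest of $J$. Outside $J_s$, supplier $s$ has no positive margin. By Claim 2, it earns on $J_s$ at most
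$$\sum_{i\in J_s}(\mu_i')^+D_i\big((\mu')^+\big)+(1-\lambda)^+\sum_{i\in J}w_im_i.$$
If $\lambda<1$, Claim 1 shows that $s$ alone serves slot $0$ and loses at least the second term there. The first term does not decrease when the rival's markups are raised back to $\mu_i$. So $s$ earns no more than in some deviation of the floor game, and we have a credible equilibrium. Together with Claim 2, this estimate also proves the statement on $J_A=\emptyset$.

*From the market to the floor game.* In a credible equilibrium, all markups are nonnegative and no posted offer can cause a loss. By Lemma 1, active slots have $\mu_h\le m_h$, and $s$ earns $\sum_{i\in J_s}\mu_id_i\le W\max_im_i$.

For any nonnegative markups with $\mu_f\le a_f/2$, Claim 1 gives $d_0=0$ and
$$d_i\le\max\{\ell_i,\omega_i(t+a_i)\}\quad(i\in J).\tag{6}$$
Then $d_f\ge W/3$ for large $W$: use $d_f\ge g_f\ge(W-W_0)/2$ if $t\ge0$, and (6) if $t<0$. If $f$ were inactive, a supplier could thus post the markup $a_f/2$ there and earn at least $a_fW/6$. This exceeds $W\max_im_i$ for large $W$.

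So $f$ is active and $\mu_f=0$. Now $g_f\le W$ gives $t\le W_0/\omega_f$, and by (6) both profits are at most $C$.

If $\mu_i>m_i+\Gamma$ for some $i\in J$, a supplier could post the markup $m_i+\Gamma$ in all such slots. By Claim 2, it would earn at least $\Gamma\min_i\ell_i>C$. Hence Claim 2 applies to $\mu$ itself, so every slot of $J$ is active and $\mu_i\le m_i$.

Finally, the rival posts at least $k_i+m_i$ on $J_s$. Every deviation of the floor game is therefore available to $s$, and by Claim 2 it yields the same payoff. Thus $\mu$ is a Nash equilibrium. □

### 4.2. From floors to indivisible blocks

A *block game* has a set of blocks $I=I_A\sqcup I_B$ and a convex piecewise linear function $\varphi:\mathbb R\to\mathbb R$ with positive slopes. Block $i$ has a size $q_i\ge0$, an exposure $\rho_i\ge0$ and a value $\gamma_i$. Player $s$ chooses $x_i\in\{0,1\}$ for $i\in I_s$, and earns
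$$U_s(x)=\sum_{i\in I_s}x_i\big(\gamma_i-\rho_i\,\varphi(q\cdot x)\big).$$

**Proposition 3.** *From a block game and a rational $\delta>0$, one can construct in polynomial time a floor game with the following properties.*

1. *If the floor game has a pure Nash equilibrium, there is an $x$ from which no player can gain more than $\delta$.*
2. *If there is an $x$ from which every unilateral deviation loses more than $\delta$, the floor game has a pure Nash equilibrium.*
3. *If $I_A=\emptyset$, then $J_A=\emptyset$, and the maximal payoff of $B$ is within $\delta$ of $\max U_B$ plus a known constant.*

*Proof.* Perturb the data so that all $q_i$ and $\rho_i$ are positive, changing each payoff by at most $\delta/4$. Choose $\eta>0$ with $\eta q_i<\rho_i$ for all $i$.

Let $\varepsilon>0$ be small and $\omega=\varepsilon^3$. The constants in $O(\cdot)$ below depend neither on $\varepsilon$ nor on the strategies, and have polynomial bit length. An $\varepsilon$ of polynomial bit length therefore suffices.

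Block $i$ becomes a slot with the same owner and
$$\omega_i=\omega,\qquad a_i=\frac{2\rho_i}\omega,\qquad\ell_i=\rho_i-\eta q_i,\qquad m_i=\frac{\rho_i^2/\omega-\gamma_i}{\ell_i}.$$
The function $\psi(t)=-\eta\varphi^{-1}(-t)$ is convex and piecewise linear with positive slopes. Up to a constant, it has the form $\omega_ft+\sum_j\max\{1,\omega_j(t+a_j)\}$. For each $j$ we add a slot of $B$ with $\ell_j=1$ and $m_j=0$. We choose $W_0$ so that (5) reads $\psi(t)+\sum_{i\in I}(D_i-\ell_i)=0$, that is,
$$t=-\varphi\Big(\sum_{i\in I}\frac{D_i-\ell_i}\eta\Big),\qquad D_i=\max\{\ell_i,\ \omega t+2\rho_i-\omega\mu_i\}.\tag{7}$$
This gives first $t\le-\varphi(0)$, then $D_i=O(1)$, and then $t=O(1)$.

Call slot $i\in I$ *off* if $\mu_i=m_i$, and *on* if $|\omega\mu_i-\rho_i|\le\varepsilon$. We have $\omega m_i=\rho_i^2/\ell_i+O(\omega)$ and $\rho_i^2/\ell_i>2\rho_i-\ell_i>\rho_i$. So the on interval lies in $[0,m_i)$. Whatever the other markups, an off slot has $D_i=\ell_i$ and an on slot has $D_i=\rho_i+O(\varepsilon)>\ell_i$.

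Normalize revenues by $R_i=\mu_iD_i-m_i\ell_i$. If $D_i=\ell_i$, then $R_i\le0$, with equality when $i$ is off. If $D_i>\ell_i$, then $\mu_i=t+(2\rho_i-D_i)/\omega$, and
$$R_i=\gamma_i+tD_i-(D_i-\rho_i)^2/\omega.\tag{8}$$

**Claim 1.** *In a best response of $s$, every slot of $I_s$ is on or off.*

Turning all slots off gives $\sum_{I_s}R_i=0$, and each $R_i$ is at most $O(1)$. By (8), a slot with $D_i>\ell_i$ thus has $D_i-\rho_i=O(\sqrt\omega)$. By (7), $\omega\mu_i-\rho_i=O(\varepsilon^{3/2})$, so it is on. If $D_i=\ell_i$, raising $\mu_i$ to $m_i$ changes no demand, so the slot is off.

**Claim 2.** *Fix markups of the rival with on/off pattern $x_{-s}$. The maximum of $\sum_{I_s}R_i$ over markups with pattern $x_s$ is within $\delta/2$ of the unperturbed $U_s(x)$.*

For these markups, (7) gives $t=-\varphi(q\cdot x)+O(\varepsilon)$. By (8), an on slot has $R_i\le\gamma_i-\rho_i\varphi(q\cdot x)+O(\varepsilon)$. Equality holds up to $O(\varepsilon)$ for $\mu_i=\rho_i/\omega$, since then $D_i-\rho_i=\omega t$. This proves the claim.

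Properties 1 and 3 follow from the two claims. For property 2, restrict both players to the boxes of markups with pattern $x$. We show that this restricted game has a Nash equilibrium.

This is trivial if no slot is on, so let $n\ge1$ be the number of on slots. Then $\psi(t)+n\omega t$ equals $\omega\sum_{i\text{ on}}\mu_i$ plus a constant. Hence $t=\chi(\sum_{i\text{ on}}\mu_i)$, where $\chi$ is concave with slopes at most $1/n$.

Let $P$ and $P'$ be the sums of the on markups of $s$ and of its rival. Up to the factor $\omega$ and affine terms, the payoff of $s$ is
$$P\Big(\chi(P+P')-\frac Pn\Big)+\Big(\frac{P^2}n-\sum_{i\in I_s\text{ on}}\mu_i^2\Big).$$
The first term is concave, being the product of $P\ge0$ with a concave nonincreasing function of $P$. The second is concave by the Cauchy–Schwarz inequality. The restricted game thus has a Nash equilibrium (Debreu, 1952).

At this equilibrium, an unrestricted best response has an on/off pattern by Claim 1. By Claim 2 and the hypothesis on $x$, this pattern is $x_s$. So the equilibrium is also one of the floor game. □

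### 4.3. Proof of Theorem 4

We reduce from Subset Sum Interval, which is $\Sigma_2^p$-hard (Eggermont & Woeginger, 2013). The input consists of positive integers $\alpha_1,\dots,\alpha_n,R$ and a power of two $N$. Let $Y$ be the set of subset sums of the $\alpha_j$. The question is whether $R+\sigma\notin Y$ for some integer $0\le\sigma<N$.

Let $T=\sum_j\alpha_j$, let $M$ be the least power of two above $2(T+R+N)$, and let $L=10^4M^2$. The blocks are as follows.

| Owner | Blocks | Size $q$ | Exposure | Value |
|---|---|---|---|---|
| each player | anchor | $0$ | $1$ | $3L$ |
| $A$ | counters | $1,2,4,\dots,M/2$ | $0$ | $3q/2$ |
| $B$ | counters | $1,2,4,\dots,N/2$ | $5q/L$ | $4q$ |
| $B$ | data | $\alpha_1,\dots,\alpha_n$ | $5q/L$ | $14q$ |
| $B$ | switch | $L+T-R$ | $0$ | $4L+14T-4R+1$ |
| $B$ | sensor | $0$ | $2$ | $2L$ |

As a function of $X=q\cdot x-(M-1)-T$, let $\varphi$ vanish at $0$. Let it have slope $1$ below $0$, slope $2$ on $[0,L]$ and slope $6$ above $L$.

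Write $M-1-\sigma$ for the total size of the counters chosen by $A$. Write $z$ and $y$ for the total sizes of the counters and of the data blocks chosen by $B$. The integers $\sigma\in[0,M-1]$ and $z\in[0,N-1]$ determine the counters uniquely. We have
$$X=\begin{cases}y+z-T-\sigma&\text{if the switch is off,}\\L+y+z-R-\sigma&\text{if it is on.}\end{cases}$$
So $\varphi$ is within $12M$ of $0$ in the first case, and of $2L$ in the second.

Define the *rounded game* by replacing $\varphi$ with $0$ or $2L$, accordingly, in the terms of $B$'s counters and data blocks only. Payoffs change by at most $60M(T+N)/L<1/100$, and become multiples of $1/2$.

We determine the equilibria of the rounded game. The anchors and the sensor do not affect $X$. Each anchor is strictly worth taking. The sensor is strictly worth taking when the switch is off, and strictly worth dropping when it is on. We assume these choices from now on.

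*Player $B$, switch off.* The payoff is $5L+4z+14y-3\varphi$, and $3\varphi$ has slopes $3$ and $6$ in the relevant range. The unique optimum is $y=T$, $z=\min\{\sigma,N-1\}$, with value
$$5L+14T+4\sigma-(\sigma-N+1)^+.$$

*Player $B$, switch on.* The payoff is $7L+14T-4R+1-6z+4y-\varphi$, so $z=0$ is optimal. Then $4y-\varphi=-2L+4(R+\sigma)-2|y-R-\sigma|$, and the optimal value is
$$5L+14T+4\sigma+1-2\operatorname{dist}(R+\sigma,Y).$$
The gain from turning the switch on is therefore
$$\Delta(\sigma)=1-2\operatorname{dist}(R+\sigma,Y)+(\sigma-N+1)^+.$$

*Player $A$.* Up to a constant, the payoff is $-\tfrac32\sigma-\varphi$. If the switch is on, the relevant slopes of $\varphi$ are at least $2$, and the unique best response is $\sigma=M-1$. If the switch is off and $y=T$, then $X=z-\sigma$, and the unique best response is $\sigma=z$.

Since $\Delta(M-1)\le3+2T-M-2R-N<0$, no equilibrium has the switch on. With the switch off, an equilibrium requires $y=T$, $\sigma=z<N$ and $\Delta(\sigma)\le0$, that is, $R+\sigma\notin Y$. Conversely, each such $\sigma$ has $\Delta(\sigma)\le-1$ and gives a strict equilibrium.

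We return to the block game, recalling that rounded payoffs are multiples of $1/2$. For a yes-instance, there is a profile from which every deviation loses more than $1/4$. For a no-instance, some player gains more than $1/4$ from every profile. Proposition 3 with $\delta=1/4$, followed by Proposition 2, proves part 1.

For part 2, we reduce from Subset Sum with target $R$. Give $A$ no blocks. Give $B$ a block with $(q,\rho,\gamma)=(0,1,3T+1)$ and the blocks $(\alpha_j,0,2\alpha_j)$. Let $\varphi$ vanish at $R$, with slope $1$ below and slope $3$ above. The first block is always worth taking, so
$$\max U_B=3T+1+2R-\operatorname{dist}(R,Y).$$
By Proposition 3 with $\delta=1/4$ and Proposition 2, the best response value of $B$ decides whether $R\in Y$. □

## 5. Conclusion

When consumers buy directly, credible equilibria always exist, and linear costs make them computable in polynomial time. One aggregator with one end user can destroy existence, and makes it $\Sigma_2^p$-hard to decide. Best responses show the same contrast. For linear costs, they reduce to the concave program (4) against local agents, and they are NP-hard against a single aggregator.

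The cause is that rewards are paid on the baseline as well as on the shift. Suppose the aggregator paid $r\cdot(d-d^0)$ instead. By the optimality conditions in Section 2.2, the least payment inducing $d$ would be $2V(d)$. An aggregator with one end user would then act as a local agent with doubled inconvenience, and Theorems 1 and 2 would apply to the trilevel market.

The reduction of Section 4 uses many slots and numbers of exponential size, so it does not exclude approximation schemes. We have not shown that the existence problem belongs to $\Sigma_2^p$. The game with several clients under the semi-optimistic treatment of resale also remains to be studied.

## References

Acemoglu, D., & Ozdaglar, A. (2007). Competition and efficiency in congested markets. *Mathematics of Operations Research*, 32, 1–31.

Aussel, D., Brotcorne, L., Lepaul, S., & von Niederhäusern, L. (2020). A trilevel model for best response in energy demand-side management. *European Journal of Operational Research*, 281, 299–315.

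Aussel, D., Salas, D., & Schmidt, M. (2026). Are single-leader-multi-follower problems particular cases of bilevel optimization? arXiv:2610.23458.

Caragiannis, I., Chatzigeorgiou, X., Kanellopoulos, P., Krimpas, G. A., Protopapas, N., & Voudouris, A. A. (2017). Efficiency and complexity of price competition among single-product vendors. *Artificial Intelligence*, 248. arXiv:1502.03945.

Carvalho, M., Dragotto, G., Feijoo, F., Lodi, A., & Sankaranarayanan, S. (2024). When Nash meets Stackelberg. *Management Science*, 70. arXiv:1910.06452.

Cumbul, E., & Virág, G. (2018). Multilateral limit pricing in price-setting games. *Games and Economic Behavior*, 111, 250–273.

Dastidar, K. G. (1995). On the existence of pure strategy Bertrand equilibrium. *Economic Theory*, 5, 19–32.

Debreu, G. (1952). A social equilibrium existence theorem. *Proceedings of the National Academy of Sciences*, 38, 886–893.

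Deligkas, A., Fearnley, J., Hollender, A., & Melissourgos, T. (2022). Pure-Circuit: Strong inapproximability for PPAD. In *FOCS 2022*. arXiv:2209.15149.

Eggermont, C., & Woeginger, G. J. (2013). Motion planning with pulley, rope, and baskets. *Theory of Computing Systems*, 53, 569–582.

Federgruen, A., & Hu, M. (2015). Multi-product price and assortment competition. *Operations Research*, 63, 572–584.

Hajiaghayi, M., & Shin, S. (2026). Settling the time and structural complexity of Bertrand networks. arXiv:2611.22216.

Harks, T., Schröder, M., & Vermeulen, D. (2019). Toll caps in privatized road networks. *European Journal of Operational Research*, 276. arXiv:1802.10514.

Jacquet, Q., van Ackooij, W., Alasseur, C., & Gaubert, S. (2021). Quadratic regularization of bilevel pricing problems and application to electricity retail markets. arXiv:2110.02765.

Kartik, N. (2011). A note on undominated Bertrand equilibria. *Economics Letters*, 111, 125–126.

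Nocke, V., & Schutz, N. (2018). Multiproduct-firm oligopoly: An aggregative games approach. *Econometrica*, 86, 523–557.

Papadimitriou, C., & Peng, B. (2021). Public goods games in directed networks. In *EC 2021*.

Varian, H. R. (1980). A model of sales. *American Economic Review*, 70, 651–659.
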